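# Undirected graphs can count: asymptotically optimal pulse counters in symmetric combinatorial threshold-linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial threshold-linear network (CTLN) can count input pulses by moving to a new stable fixed point after each one, even when all neurons receive the same pulse. Londono Alvarez's counter uses $2N$ neurons to count modulo $N$, and relies on directed cycles to carry the activity forward. We ask how many neurons are needed, and whether directed edges are needed at all. For any fixed CTLN parameters and any compact range of upward rectangular pulses, we prove that the smallest **undirected** graph that counts modulo $N$ has $(3+o(1))\log_3N$ nodes. To leading order, this is the number required just to store $N$ stable fixed points in a symmetric CTLN. We also prove that every self-map of a finite set is realized by such pulses on a set of stable fixed points of some symmetric CTLN. The constructions are explicit, but their constants are very large.

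## 1 Introduction

Attractor networks store memories as stable fixed points [11]. When the connections are symmetric, an energy function decreases along trajectories, and the activity comes to rest [8]. Models that visit their memories in a prescribed order therefore usually add asymmetric connections, pointing from each memory to the next [1, 19].

A particularly simple model of this kind appears in the dissertation of Londono Alvarez [13] (see also [14]). It is a CTLN whose graph consists of $N$ cliques of size two, linked by two directed cycles. In simulations, briefly raising the common input to all neurons moves the activity from one clique to the next. The pulse says nothing about which clique should follow, so the order is stored entirely in the graph.

This raises two questions. How small can such a counter be? And does the direction of counting have to come from the direction of the edges?

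**Summary of results.** Fix CTLN parameters $0<\varepsilon<1$ and $\delta>0$, and a compact range of pulse heights above baseline and of positive pulse durations.

- **Theorem 13** shows that the least number $n(N)$ of nodes in an undirected graph that counts modulo $N$ satisfies
$$3\log_3N\le n(N)\le 3\log_3N+O\big((\log N)^{1-1/8000}\big).$$
- **Theorem 12** shows that any map $f:[N]\to[N]$ is the action of a pulse on $N$ maximal cliques of some undirected graph.
- Both follow from **Theorem 11**, which converts a sparse directed network of three-state cells into an undirected graph with $3+o(1)$ nodes per cell. One pulse performs one update, provided every cell's update is decided by a fixed margin.

The lower bound comes from the Moon–Moser theorem [15], and holds also for directed graphs that count on cliques. The upper bound is the main contribution. It shows that, for such counters, directed edges save nothing to leading order. The range of pulses may include the one used in [13].

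**Related models.** Counting with logarithmically many units is familiar for directed threshold circuits; see [10] for spiking networks. Symmetry is a real restriction, since synchronous symmetric threshold networks only have periods one and two [6]. Šíma and Orponen [18] simulated convergent asymmetric networks by continuous-time symmetric ones. Their computation takes place during a single transient, and uses weights of widely different sizes.

Transitions between the memories of a symmetric network have also been produced by oscillating the strength of inhibition [17], and by a state-dependent controller acting on a symmetric CTLN [9]. In physics, cyclic driving can produce multiperiodic responses in spin systems and interacting hysterons [3, 12, 20]. There the drive destabilizes the current state. In a CTLN there are only two off-diagonal weights, and the stable fixed points have the same supports at every positive input level.

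**The mechanism.** A pulse raises all firing rates by nearly the same amount. In our graphs this charges a set of *timer* neurons, which shut off most of the network. The old memory survives as a decaying trace. As the timers decay, layers of *relay* neurons turn on one at a time. Each layer reads the traces of its neighbors, and is then shut off again. Information moves forward because the layers are active in a definite order.

Obtaining direction from reciprocal couplings by staggered activation goes back to the parametron [7]. Here the staggering must be generated by the graph itself, from one uniform pulse. We also borrow coincident-current addressing from magnetic-core memories [4].

Section 2 reviews background. Section 3 builds a discrete counter, and Section 4 turns it into a graph. Section 5 analyzes the dynamics and proves the theorems. Section 6 lists open questions.

## 2 Review of background

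Let $G$ be an undirected graph on $[n]$. Its CTLN [2, 16] is
$$\dot x_i=-x_i+\Big[\sum_jW_{ij}x_j+\theta(t)\Big]_+,\qquad x\in\mathbb R^n_{\ge0}.\tag{1}$$
Here $W_{ii}=0$, while for $i\ne j$ we have $W_{ij}=-1+\varepsilon$ if $ij$ is an edge and $W_{ij}=-1-\delta$ otherwise. Throughout, we write
$$a=1-\varepsilon,\qquad c=\varepsilon+\delta,\qquad\text{so that } a+c=1+\delta.$$
By scaling, we take the baseline input to be $\theta=1$. We use two published results.

**Theorem 1** ([2, Theorem 1.3]). *For $0<\varepsilon<1$, $\delta>0$ and $\theta=1$, the asymptotically stable fixed points of (1) are exactly the points*
$$x^\sigma=\frac{\mathbf 1_\sigma}{a|\sigma|+\varepsilon},$$
*where $\sigma$ is a maximal clique of $G$.*

**Theorem 2** ([15]). *A graph on $n$ nodes has at most $3^{n/3}$ maximal cliques.*

Solutions of (1) are bounded. At baseline, $E(x)=\frac12x^T(I-W)x-\sum_ix_i$ satisfies $\dot E\le-|\dot x|^2$, as one checks coordinate by coordinate (compare [8]). By LaSalle's principle, the limit set of a solution is a compact connected set of fixed points.

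A *pulse* of height $h$ and duration $T$ is the input with $\theta=h$ on $[0,T)$ and $\theta=1$ afterwards. Fix a range of pulses
$$\mathcal P=[h_0,h_1]\times[T_0,T_1],\qquad h_0>1,\quad T_0>0.$$

**Definition 3.** For maximal cliques $\sigma,\sigma'$, write $\sigma\Rightarrow\sigma'$ if, for every pulse in $\mathcal P$, the solution starting at $x^\sigma$ converges to $x^{\sigma'}$. The graph *counts modulo $N$* if it has $N$ distinct maximal cliques with
$$\sigma_0\Rightarrow\sigma_1\Rightarrow\cdots\Rightarrow\sigma_{N-1}\Rightarrow\sigma_0.$$

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\varepsilon,\delta,\mathcal P$. Our constructions have a large integer parameter $k$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the network, its state and the pulse.

## 3 Counters made of voting cells

We first design a discrete counter in which almost all of the hardware is storage.

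### 3.1 Voting networks

**Definition 4.** A *voting network* has $M$ *cells*, each holding a symbol in $\{0,1,2\}$, and a collection of *buses*. A bus $B$ has a gain $g_B>0$, a set of target cells, and a set of source cells. Each source $u$ comes with a permutation $\pi_{B,u}$ of the symbols.

In a state $\xi\in\{0,1,2\}^M$, the source $u$ votes for $\pi_{B,u}(\xi_u)$. Let $\Delta_B(\alpha,\beta)$ be the number of votes on $B$ for $\alpha$ minus the number for $\beta$. The state is *decisive* if each cell $u$ has a symbol $\alpha$ such that, for both $\beta\ne\alpha$,
$$\mathbf 1_{\xi_u=\alpha}-\mathbf 1_{\xi_u=\beta}+\sum_Bg_B\Delta_B(\alpha,\beta)\ \ge\ \frac1{10}\Big(1+\sum_Bg_B|\Delta_B(\alpha,\beta)|\Big).\tag{2}$$
The sums run over the buses that target $u$. We call the left side the *lead* of $\alpha$ over $\beta$, and define the next state by $F(\xi)_u=\alpha$.

Put $D=k^6$. The network is *$k$-sparse* if:

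- $M\ge k^{4000}$, and there are at most $M/k^4$ buses;
- all gains lie in $[1/4,D]$;
- each bus has at most $D$ sources and at most $D$ targets;
- each cell is a source or target of at most $D$ buses.

A cell targeted by no bus keeps its symbol. We call it a *constant*. By choosing its permutations, we can make it cast any fixed vote on each bus.

**Lemma 5** (gates). *Let $u_1,\dots,u_m$ be distinct cells, with $m\ge1$. Let $f_i:\{0,1,2\}\to\{-1,0,1\}$ be bijections, and let $z$ be an integer with $|z|\le m$. Using three buses and $O(m)$ constants, we can make a cell satisfy (2) with next symbol $1$ if $\sum_if_i(\xi_{u_i})>z$, and with next symbol $0$ otherwise.*

*Proof.* The first bus has gain $4$. On it, $u_i$ votes for $1$, $0$ or $2$ according as $f_i(\xi_{u_i})$ is $1$, $-1$ or $0$. Add $|z|$ constants so that its difference $\Delta=\Delta(1,0)$ equals $\sum_i f_i(\xi_{u_i})-z$. The second bus has gain $2$ and one vote for $0$. The third has gain $20m$ and one vote each for $0$ and $1$.

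The lead of $1$ over $0$ is within $1$ of $4\Delta-2$. It therefore has the required sign, and absolute value at least $(3+4|\Delta|)/10$. Against the symbol $2$, the third bus contributes $20m$, and all other terms have total absolute value at most $8m+3\le11m$. So (2) holds. ∎

We call such a cell a *gate*. Gates can compute AND, OR and NOT of other gates. They can also test whether given cells all hold prescribed symbols.

An *$(\alpha\to\beta)$-line* is a bus with three sources. One is a gate, its *driver*, which votes for $\alpha$ when it holds $0$ and for $\beta$ when it holds $1$. The others are constants voting for $\beta$ and for the third symbol. When the driver holds $0$, all differences vanish. When it holds $1$, we call the line *active*.

**Lemma 6** (addressing). *Suppose a cell is targeted only by lines of gain $3/8$. Suppose at most two of them are active, and these are $(\alpha\to\beta)$-lines. Then (2) holds at the cell. It changes to $\beta$ if two lines are active and it holds $\alpha$. Otherwise it keeps its symbol.*

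*Proof.* With $j$ active lines, the symbol $\alpha$, the third symbol and $\beta$ receive weighted votes $0$, $3j/8$ and $3j/4$, up to a common constant. The current symbol receives an additional $1$. In each case the stated winner leads by at least $1/4$, and the right side of (2) is at most $1/4$. ∎

### 3.2 A cycle of prescribed length

**Proposition 7.** *For large $N$, put $m=\lceil\log_3N\rceil$ and $k=\lfloor m^{1/4000}\rfloor$. There is a $k$-sparse voting network with $M=m+O(m/k^5)$ cells that has a cycle of exactly $N$ decisive states.*

*Proof.* Let $R=k^5$. We build a ternary counter, and then add a circuit that resets it after $N$ steps.

*Storage.* Take a chain of $\lceil m/R^2\rceil$ units. Each has an $R\times R$ array of cells holding ternary digits, initially all zero. Every row and every column is the target set of three lines of gain $3/8$, of types $2\to0$, $1\to2$ and $0\to1$. By Lemma 6, activating a row line and a column line of the same type applies that replacement only where they cross.

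Each unit also has the following binary registers:

- a row pointer and a column pointer, each with $R$ bits of which one is set;
- a number $w\in\{0,\dots,2R\}$, in unary;
- a control state with $O(1)$ bits.

For each row, one gate tests whether the sum of its digits is at least $w$. Lemma 5 provides this gate, using $f(\alpha)=\alpha-1$ on the digits.

*Program.* One unit at a time holds a token, initially the first. It runs these instructions.

1. Point to the first cell of the array.
2. Set $w=2R$, and decrease $w$ one step at a time until the test for the current row succeeds. Now $w$ equals the row sum.
3. Apply $2\to0$ at the current cell.
4. If the test now fails, the digit was $2$. Move to the next cell and go to instruction 2. If the array is exhausted, pass the token to the next unit, which starts at instruction 1.
5. Otherwise apply $1\to2$ and then $0\to1$. Send the token back along the chain to the first unit, which starts at instruction 1.

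This repeatedly adds one to the stored ternary number.

*Implementation.* In one elementary step, the new register bits and the commands to the lines are Boolean functions of the registers, the row tests and the neighboring control states. They involve only shifts, selection by a pointer, and a fixed finite control. They are therefore computed by a circuit with $O(R)$ gates per unit, fan-in and fan-out $O(R)$, and bounded depth $d_0$, including the row tests.

Give each unit a clock, consisting of a ring of $d_0+3$ gates that circulates a single $1$. Start all clocks in phase. A *tick* occurs when a designated gate of the ring holds $1$. For a register bit $X$ whose computed new value is $f$, use gates
$$X^+=\text{tick}\wedge f,\qquad X^-=\text{tick}\wedge\neg f,$$
and let $X$ be the gate testing $X+X^+-X^->0$. Each line driver is the AND of its command with the tick.

Registers and digits then change only two steps after a tick, and the circuits settle before the next tick. Start at a tick, with the circuits settled and all drivers and gates $X^\pm$ at zero. The network runs the program, and every state is decisive by Lemmas 5 and 6. The digits take at least $3^m\ge N$ values. Since the update is deterministic, the first $N$ states $\xi^0,\dots,\xi^{N-1}$ are distinct.

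*Reset.* Add a layered circuit that recognizes one state $\xi^*$ of the network built so far. Its first layer checks blocks of at most $R$ cells. A tree of AND gates combines the answers, and a second tree copies the result to $O(m/R)$ drivers. Both trees have branching at most $R$. The number $d$ of layers is bounded and does not depend on $\xi^*$. Choose $\xi^*=\xi^{N-1-d}$.

The new drivers control lines of gain $D$, each with at most $R$ targets. Every nonconstant old cell $u$ is targeted by one such line, whose type ends in $\xi^0_u$. An inactive line does not affect (2). An active one gives $\xi_u^0$ an advantage of $D$ or $2D$ over each other symbol, while all remaining terms total $O(R)=o(D)$. It thus resets the cell decisively.

Now give the old cells the values $\xi^{t\bmod N}$ for $t\in\mathbb Z$, and give the new gates the values computed from this sequence. The reset lines are active exactly when $t\equiv N-1 \pmod N$. So this is an orbit of decisive states with least period $N$.

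Altogether there are $O(m/R)$ gates and lines. Each batch of $R$ of them can share a pool of $O(R)$ constants. Hence there are $m+O(m/R)$ cells and $O(m/R)$ buses, and all numbers of sources, targets and incidences are $O(R)$. The network is $k$-sparse for large $k$. ∎

## 4 Construction of the graph

Fix a $k$-sparse voting network, with $k$ large. We describe the **complement** $H$ of $G$, whose edges are the strongly inhibitory connections. Adjacency refers to $H$ from now on. Put
$$s=35,\qquad K=k^{13},\qquad \Lambda=k^{27},\qquad k_1=k_s=K,\qquad k_j=k\quad(1<j<s).$$
Note that $\Lambda^{s+1}\le M^{1/4}$.

A *triple* consists of three nodes labeled by the symbols. To *match* two triples is to join their equally labeled nodes. There are five kinds of nodes.

**Memory.** Each cell gives a triple, whose nodes form a triangle. These nodes make up layer $s+1$.

**Relays.** A bus $B$ gives one triple in layer $1$, one in layer $s$, and $\mu_B$ triples in each layer between. These triples have no internal edges. Match any two triples of $B$ in consecutive layers, and match its layer-$s$ triple with each target cell. Join node $\alpha$ of each source cell $u$ to node $\pi_{B,u}(\alpha)$ of the layer-$1$ triple.

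Here $\mu_B$ is the integer nearest the positive solution $\mu$ of
$$\frac{4c}{(1+\delta)K^2}\Big(\frac{2\mu}{k}\Big)^{s-2}=g_B.\tag{3}$$
Since $k^{26}/4\le g_BK^2\le k^{32}$, we have $k/2\le\mu_B\le k^2$. Rounding changes the left side by a factor $1+O(1/k)$.

**Stoppers.** For $j\le s$, divide the relay triples of layer $j$ into as few clusters as possible, each with at most $k_j/k$ triples. Give each cluster $k_j$ new nodes, adjacent to all its relays. These stoppers also belong to layer $j$.

So far every degree is at most $2K$. There are $O(k^3\cdot M/k^4+K)=O(M/k)$ relays and stoppers.

**Timers.** Distribute the memory triples evenly among $\lfloor\sqrt M\rfloor$ groups. Do the same with the relay triples and with the stoppers. Give each group an ordered list of $\Lambda^{s+1}$ new nodes, its timers. Join each node of layer $j$ to the first $\Lambda^j$ timers of its group.

There are at most $M^{3/4}$ timers. Each is adjacent to $\asymp\sqrt M$ whole memory triangles, and all degrees in $H$ are $O(\sqrt M)$.

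**Ballast.** Add $b=\lceil M/\sqrt k\rceil$ isolated nodes. They carry the activity while the rest of the network is shut off.

The total number of nodes is
$$n=3M+O(M/\sqrt k).\tag{4}$$

For a state $\xi$, let $\sigma(\xi)$ consist of the ballast, the stoppers, and node $\xi_u$ of each cell $u$. This set is independent in $H$, and every other node has a neighbor in it. So it is a maximal clique of $G$.

## 5 New theoretical results

### 5.1 The effect of the pulse

Start at $x^\sigma$, where $\sigma=\sigma(\xi)$, and apply a pulse $(h,T)\in\mathcal P$. Set $Q=a|\sigma|+\varepsilon\asymp M$, and define
$$y=Qe^tx,\qquad\Theta=Qe^t\theta,\qquad v=\Theta-a\sum_iy_i,\qquad I_i=c\sum_{l\sim i}y_l.$$
Equation (1) becomes
$$\dot y_i=[P_i]_+,\qquad P_i=v+ay_i-I_i,\qquad y(0)=\mathbf 1_\sigma.\tag{5}$$
We call node $i$ *on* if $P_i>0$, and *off* otherwise. All $y_i$ and $I_i$ are nondecreasing, and $y_i$ is constant while $i$ is off. Put $t_*=M^{-0.99}$ and $\eta=M^{-0.4}$.

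**Lemma 8.** *There is a number $\kappa\asymp1$ such that*
$$y_i(t_*)=y_i(0)+\kappa+O(\eta)\quad\text{for all }i.\tag{6}$$
*On $[t_*,T)$ we have $|v|=O(\sqrt k)$, and only ballast can be on. Just after $T$ all nodes are off, and $v\le\Theta/(ab)$ for all $t>T$.*

*Proof.* Every ballast node has $\dot y_i\ge v$. Hence, for $t\neq T$,
$$\dot v=\Theta-a\sum_i\dot y_i\le\Theta-abv.\tag{7}$$
On $[0,T)$ this gives $v\le\Theta/(ab)+v(0)e^{-abt}$, where $v(0)=Q(h-1)+\varepsilon$. It follows that $\int_0^T[v]_+\,dt=O(\sqrt k)$. Since $abt_*\gtrsim M^{0.009}$, it also follows that $v\lesssim\sqrt k$ on $[t_*,T)$.

From $\dot y_i\le[v]_++ay_i$ we get $y_i=O(\sqrt k)$ on $[0,T]$. Moreover $v\ge-a\max_iy_i$ on $[0,T)$, because all nodes are off and $v$ increases whenever $v\le-a\max_iy_i$. This proves the bound on $|v|$.

The degree bound gives $|\dot y_i-[v]_+|\le ay_i+I_i=O(\sqrt{kM})$. Integrating gives (6), with $\kappa=\int_0^{t_*}[v]_+\,dt$. Summing (6) and using the definition of $v$, we find
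$$an\kappa=Q(h-1)+O(M^{0.6}).$$
Thus $\kappa\asymp1$.

After $t_*$, every node outside the ballast has $I_i\gtrsim\Lambda$, and is therefore off until $T$. At $T$, the value of $v$ drops by $Q(h-1)e^T\asymp M$. This makes $v$ negative and turns every node off. The last claim now follows from (7). ∎

### 5.2 The layers turn on in order

For $t>T$, let $\omega=\dot v$, and let $\nu(t)$ be the number of nodes that are on. The function $\omega$ is locally Lipschitz. Differentiate the equality in (7), and use $a\sum_i\dot y_i=\Theta-\omega$. Almost everywhere, this gives
$$\dot\omega=\varepsilon\Theta-a(\nu-1)\omega+Z,\qquad Z=a\sum_{i\text{ on}}\dot I_i\ge0.\tag{8}$$
Just after $T$ we have $\omega=\Theta$. Comparison with the equation having $\nu=n$ and $Z=0$ yields
$$\omega\ge\frac{\varepsilon\Theta}{an+\varepsilon}\gtrsim e^t.$$
So $v$ increases strictly to infinity. Define times $t_j>T$ by
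$$v(t_j)=c\kappa\Lambda^j-k\qquad(1\le j\le s+1).$$
For $j\le s$, put $t_j^+=t_j+3/(ck_j)$, and call $[t_j,t_j^+]$ the *window* of layer $j$.

By (6), the timers contribute at least $c\kappa\Lambda^j-o(1)$ to the inhibition of a node of layer $j$. That node has $y_i=O(1)$ as long as it has stayed off. Hence **layer $j$ is off on $[t_*,t_j]$**. Similarly, timers have $P_i<0$ on $[t_*,t_{s+1}]$, since there $v\lesssim M^{1/4}$ and their inhibition is $\gtrsim\sqrt M$.

Let $t_0=T+\log h+1$. The upper bound on $v$ gives $e^{t_1}\gtrsim\Lambda/\sqrt k$, so $t_1-t_0\to\infty$. The ballast nodes all have the same trajectory, and they are on by time $t_0$. Otherwise all nodes would be off on $(T,t_0]$, and
$$v(t_0)=v(T^-)+Q(e^{t_0}-he^T)>0,$$
which is impossible while the ballast is off. Once on, the ballast stays on, since $v$ increases.

At time $t_0$ we still have $y_i=O(\sqrt k)$, so $v(t_0)\ge-O(\sqrt k)$. Integrating the lower bound on $\omega$, we obtain
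$$e^t\lesssim v(t)\lesssim\sqrt k\,e^t\qquad(t\ge t_1).\tag{9}$$
In particular $t_{j+1}-t_j\to\infty$, and the windows are disjoint. Finally, set
$$\omega_*(t)=\frac{\varepsilon\Theta(t)}{ab},\qquad\lambda_j=\omega_*(t_j).$$
Lemma 8 and (9) give $\Lambda^j\lesssim\lambda_j\lesssim\sqrt k\,\Lambda^j$.

**Lemma 9.** *After $t_*$, timers are always off. A relay of layer $j$ is off outside its window, and has $y_i=O(\Lambda^j)$. Within the window, with $\tau=t-t_j$, its input is*
$$P_i=\lambda_j\Big(\tau-\frac{ck_j\tau^2}{2}+o(1/k_j)\Big).\tag{10}$$

*Proof.* Let $t^\dagger\le\infty$ be the first time after $t_*$ at which $P_i\ge0$ for a timer, or for a relay of some layer $j$ with $t\ge t_j^+$. We work up to $t^\dagger$, and show that it cannot be finite.

*Step 1: the slope of $v$.* Between $t_0$ and $t_{s+1}$ we have $\nu=b+O(M/k)=b(1+O(k^{-1/2}))$. By (8), the ratio $\rho=\omega/\omega_*$ satisfies
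$$\dot\rho=ab\Big(1+\frac{Z}{\varepsilon\Theta}-\big(1+O(k^{-1/2})\big)\rho\Big).$$
Also $0<\rho(t_0)\le ab/\varepsilon$, since $\omega\le\Theta$. As long as $Z=O(k^{-1/2}\Theta)$, it follows that
$$\omega=(1+o(1))\,\omega_*\qquad(t_0+1\le t\le t_{s+1}).\tag{11}$$
Outside the windows only ballast and stoppers can be on. No two of these are adjacent, so $Z=0$ there.

*Step 2: the windows.* We use induction on $j$, and write $\lambda=\lambda_j$. Assume that the bounds on $Z$ and on the earlier relays hold up to $t_j$.

As long as $\omega\le2\lambda$ in the window, every node of layer $j$ satisfies $\dot P_i\le2\lambda+a[P_i]_+$. It starts with $P_i(t_j)<0$. Therefore
$$\dot y_i=O(\lambda/k_j),\qquad y_i(t)-y_i(t_j)=O(\lambda/k_j^2).\tag{12}$$
Edges between on nodes can only join relays and stoppers of layer $j$, and each node meets at most $k_j$ of these edges. Hence
$$Z=O(\lambda M/k)=O(k^{-1/2}\Theta).$$
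Step 1 now gives $\omega=(1+o(1))\lambda$. Thus $\omega$ cannot reach $2\lambda$, and these estimates hold throughout the window. In particular, relays of layer $j$ end the window with $y_i=O(\Lambda^j)$.

At $t_j$, a node of layer $j$ has at most $2K$ neighbors other than timers, each with $y=O(\Lambda^{j-1})$. Its timers contribute $c\kappa\Lambda^j+o(1)$. So
$$|P_i(t_j)|=O(K\Lambda^{j-1})=O(\Lambda^j/k^{14})=o(\lambda/k_j).$$

A stopper is adjacent to at most $3k_j/k$ relays. By (12), its inhibition changes by $o(\lambda/k_j)$ during the window. Its input is therefore $\lambda\tau+o(\lambda/k_j)$, and its value of $y$ increases by $\lambda\tau^2/2+o(\lambda/k_j^2)$.

A relay has $k_j$ stoppers as neighbors, and all its other neighbors are off. This proves (10). The right side of (10) is negative at $t_j^+$.

*Step 3: from $t_j^+$ to $t_{s+1}$.* The neighbors of a stopper of layer $j$ are now off, so its input increases at rate at least $\omega$. By (11), this input is at least $(1-o(1))\lambda(e^\tau-1)$. A relay of layer $j$ thus has
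$$\dot P_i\le\lambda e^\tau\Big(1+o(1)-(1-o(1))\,ck_j(1-e^{-\tau})\Big)<0,$$
because $ck_j(1-e^{-\tau})\ge3-o(1)$. Hence $t^\dagger>t_{s+1}$.

*Step 4: after $t_{s+1}$.* Let $t_{s+1}\le t\le t^\dagger$. By (9), $e^t\gtrsim\Lambda^{s+1}/\sqrt k$. A stopper has inhibition $O(\Lambda^s)=o(e^t)$. Integrating (5) over $[t-1,t]$ shows that its value of $y$ is $\gtrsim e^t$. Every relay therefore has $I_i\gtrsim ke^t$, while $v+ay_i=O(\sqrt k\,e^t)$. Its input is negative.

Let $Y$ be the sum of $y$ over a memory triangle. Applying (5) to any one of its nodes gives
$$\dot Y\ge v-cY-O(\Lambda^{s+1}).$$
Integrating over $[t-1,t]$, we find that, for a suitable constant $C$,
$$Y(t)\gtrsim e^t\quad\text{whenever }e^t\ge C\Lambda^{s+1}.\tag{13}$$
Since also $Y\ge1$, in all cases $Y\gtrsim e^tM^{-1/4}$. Every timer therefore has inhibition $\gtrsim M^{1/4}e^t$, and its input is negative too. Thus $t^\dagger=\infty$. ∎

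### 5.3 The relays carry the votes

The order of activation does not depend on $\xi$. The state is carried by small differences within triples, which we now follow.

For node $\alpha$ of cell $u$, let $I^{\rm out}_{u,\alpha}$ be the inhibition it receives from outside its triangle. Define its *score* by
$$S_{u,\alpha}=y_{u,\alpha}-\frac{I^{\rm out}_{u,\alpha}}{1+\delta}.$$

**Lemma 10.** *At time $t_{s+1}$,*
$$S_{u,\alpha}-S_{u,\beta}=\mathbf 1_{\xi_u=\alpha}-\mathbf 1_{\xi_u=\beta}+\sum_B(1+o(1))\,g_B\Delta_B(\alpha,\beta)+o(1),$$
*where the sum runs over the buses that target $u$.*

*Proof.* For a relay triple of layer $j$, let $d$ be the difference of $y$ between its nodes $\alpha$ and $\beta$. These nodes have the same timers and stoppers, whose contributions cancel exactly. The difference of their inhibitions is thus $J=c\sum d'$, where $d'$ runs over the corresponding differences in the adjacent triples. By Lemma 9, $J$ is constant during the window.

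Subtracting the two equations (5) gives
$$\dot d=\varphi(t)(ad-J),$$
where $0\le\varphi\le1$. We may take $\varphi=1$ when both nodes are on, and $\varphi=0$ when both are off. By (10), the integral of $\varphi$ over the window is $\Phi=(2+o(1))/(ck_j)$. By (6), $d(t_j)=O(\eta)$. Hence
$$d(t_j^+)=e^{a\Phi}d(t_j)-\frac{e^{a\Phi}-1}{a}J=-\frac{2+o(1)}{k_j}\sum d'+O(\eta).\tag{14}$$
After the window, $d$ is constant.

Apply (14) along a bus $B$. In layer $1$, the sources contribute $\Delta_B(\alpha,\beta)+O(D\eta)$ to the sum. In any layer, a relay triple whose window is still to come contributes $O(\eta)$. In layer $s$, the target cells contribute $O(D)$.

The main term is therefore multiplied by:

- $-(2+o(1))/K$ in layer $1$;
- $-(2+o(1))/k$ in layer $2$;
- $-(2+o(1))\mu_B/k$ in each of layers $3,\dots,s-1$;
- $-(2+o(1))\mu_B/K$ in layer $s$.

The errors involving $\eta$ total at most $k^{50}\eta$, which is negligible because $\eta\le k^{-1600}$. Since $s$ is odd, (3) shows that the final differences in layers $1$ and $s$ satisfy
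$$d^{(1)}=O(D/K),\qquad-\frac{c}{1+\delta}\,d^{(s)}=(1+o(1))\,g_B\Delta_B(\alpha,\beta)+O(D/K).$$

The nodes of cell $u$ share their timers, still have the values (6), and meet at most $D$ buses. The lemma follows, since $D^2/K=1/k$. ∎

### 5.4 One pulse performs one update

It remains to show that the node with the highest score wins its triangle. The argument extends an observation used in [13] for the basins of the octahedral network: two competing neurons with the same inputs cannot exchange order.

**Theorem 11.** *Fix $0<\varepsilon<1$, $\delta>0$ and $\mathcal P$, and let $k$ be sufficiently large. For every $k$-sparse voting network with $M$ cells, the undirected graph $G$ of Section 4 has $3M+O(M/\sqrt k)$ nodes, and*
$$\sigma(\xi)\Rightarrow\sigma(F(\xi))$$
*for every decisive state $\xi$.*

*Proof.* The number of nodes is given by (4). Fix a cell $u$, let $\alpha=F(\xi)_u$, and let $\beta\ne\alpha$. By (2) and Lemma 10, the gap $\Gamma=S_{u,\alpha}-S_{u,\beta}$ is positive at $t_{s+1}$. From then on the outside inhibitions are constant, and
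$$P_{u,\alpha}-P_{u,\beta}=(1+\delta)\Gamma,\qquad\dot\Gamma=[P_{u,\alpha}]_+-[P_{u,\beta}]_+.\tag{15}$$
So $\Gamma$ stays positive.

Let $\Omega$ be the limit set of $x(t)$, a compact connected set of fixed points. By Lemma 9, all relay and timer coordinates vanish on $\Omega$. Since $\Gamma>0$, we have $x_{u,\alpha}\ge x_{u,\beta}$ on $\Omega$, for both choices of $\beta$. Then (13) gives $x_{u,\alpha}>0$ on $\Omega$.

If $x_{u,\beta}>0$ at a point of $\Omega$, subtracting the two fixed point equations gives
$$x_{u,\alpha}-x_{u,\beta}=(1+\delta)(x_{u,\alpha}-x_{u,\beta}).$$
Thus $\Omega$ is the union of two disjoint closed subsets, on which $x_{u,\beta}=0$ and $x_{u,\beta}=x_{u,\alpha}$ respectively. By connectedness, one of them is all of $\Omega$.

In the second case both nodes are on for all large $t$. By (15), $\Gamma$ then grows like $e^{(1+\delta)t}$. This is impossible, since $e^{-t}y$ is bounded. Hence $x_{u,\beta}=0$ on $\Omega$.

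Every point of $\Omega$ is therefore supported in the clique $\sigma'=\sigma(F(\xi))$. With $z=1-a\sum_lx_l$, its coordinates in $\sigma'$ satisfy $x_i=[z+ax_i]_+$, so they all equal $[z]_+/\varepsilon$. Since $0$ is not a fixed point, $z>0$, and solving for $z$ gives $x=x^{\sigma'}$. ∎

**Theorem 12.** *Fix $0<\varepsilon<1$, $\delta>0$ and $\mathcal P$. For every map $f:[N]\to[N]$, there is an undirected graph with distinct maximal cliques $\sigma_1,\dots,\sigma_N$ such that $\sigma_i\Rightarrow\sigma_{f(i)}$ for all $i$.*

*Proof.* Take gates $X_1,\dots,X_N$, where $X_j$ computes the OR of the $X_i$ with $f(i)=j$. For an empty OR, use one input and $z=1$ in Lemma 5. The state in which only $X_i$ holds $1$ is decisive, and is followed by the state in which only $X_{f(i)}$ holds $1$. Choose $k$ large, and add unused cells until $M=k^{4000}$. The network is then $k$-sparse, and Theorem 11 applies. ∎

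**Theorem 13.** *Fix $0<\varepsilon<1$, $\delta>0$ and $\mathcal P$. There is a constant $C$ such that, for every $N\ge2$, the least number $n(N)$ of nodes in an undirected graph that counts modulo $N$ satisfies*
$$3\log_3N\le n(N)\le3\log_3N+C(\log N)^{1-1/8000}.$$

*Proof.* The lower bound is Theorem 2. For large $N$, apply Theorem 11 to the network of Proposition 7. The graph counts modulo $N$ and has $3m+O(m/\sqrt k)$ nodes, where $m=\lceil\log_3N\rceil$ and $\sqrt k\asymp m^{1/8000}$. Theorem 12 covers the finitely many remaining values of $N$. ∎

In a directed graph, a clique that supports a fixed point has no target [16]. It is then a maximal clique in the graph of bidirectional edges. So the lower bound holds for all CTLNs that count on cliques, including those of [13].

Definition 3 lets the network converge after each pulse, but a finite wait is enough.

**Corollary 14.** *If $G$ counts modulo $N$, there are disjoint neighborhoods $U_j$ of $x^{\sigma_j}$, for $j\in\mathbb Z/N$, and a time $T_{\rm rest}$ with the following property. Any pulse in $\mathcal P$, followed by baseline input for time at least $T_{\rm rest}$, maps $U_j$ into $U_{j+1}$. In particular, the count remains correct along every infinite train of such pulses and rests.*

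*Proof.* Basins of asymptotically stable fixed points are open, and $\mathcal P$ is compact. By continuous dependence, we can choose a small closed ball $U_j$ about each $x^{\sigma_j}$ so that its images at the ends of all pulses form a compact subset of the basin of $x^{\sigma_{j+1}}$. Compact subsets of a basin are attracted uniformly. ∎

## 6 Open questions

Our graphs are far too large to simulate, and we have not optimized the exponents. What is the smallest undirected graph that counts modulo $3$ for the parameters and pulse of [13]? What is the true order of $n(N)-3\log_3N$?

The counters of [13] tolerate substantial noise in simulations. Ours pass their state through faint traces, and we make no comparable claim. How many neurons are needed when the weights have a fixed relative error?

Finally, directed CTLNs can have stable fixed points that are not supported on cliques [5]. Theorem 2 does not bound the number of these. Can they be used to count modulo $N$ with substantially fewer than $3\log_3N$ neurons?

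## Bibliography

[1] D. J. Amit. Neural networks counting chimes. *Proc. Natl. Acad. Sci.* 85:2141–2145, 1988.

[2] C. Curto and K. Morrison. Pattern completion in symmetric threshold-linear networks. *Neural Comput.* 28:2825–2852, 2016. Theorem numbering from arXiv:1512.00897.

[3] J. M. Deutsch and O. Narayan. Subharmonics and aperiodicity in hysteresis loops. *Phys. Rev. Lett.* 91:200601, 2003.

[4] J. W. Forrester. Digital information storage in three dimensions using magnetic cores. *J. Appl. Phys.* 22:44–48, 1951.

[5] J. Geneson. A six-neuron counterexample to the target-free clique conjecture. arXiv:2607.21396, 2026.

[6] E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Math.* 30:187–189, 1980.

[7] E. Goto. The parametron, a digital computing element which utilizes parametric oscillation. *Proc. IRE* 47:1304–1316, 1959.

[8] R. H. R. Hahnloser, H. S. Seung and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Comput.* 15:621–638, 2003.

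[9] Q. He and J. S. Li. Associative memory system via threshold linear networks. arXiv:2603.28873, 2026.

[10] Y. Hitron and M. Parter. Counting to ten with two fingers: compressed counting with spiking neurons. arXiv:1902.10369, 2019.

[11] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci.* 79:2554–2558, 1982.

[12] N. C. Keim and J. D. Paulsen. Multiperiodic orbits from interacting soft spots in cyclically sheared amorphous solids. arXiv:2101.01240, 2021.

[13] J. Londono Alvarez. *Attractor-based models for sequences and pattern generation in neural circuits.* Ph.D. dissertation, Pennsylvania State University, 2024. arXiv:2410.11012.

[14] J. Londono Alvarez, K. Morrison and C. Curto. Attractor-based models for sequences and pattern generation in neural circuits. *Neural Comput.* 38:257–291, 2026.

[15] J. W. Moon and L. Moser. On cliques in graphs. *Israel J. Math.* 3:23–28, 1965.

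[16] K. Morrison, A. Degeratu, V. Itskov and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 23:855–884, 2024.

[17] S. Recanatesi, M. Katkov, S. Romani and M. Tsodyks. Neural network model of memory retrieval. *Front. Comput. Neurosci.* 9:149, 2015.

[18] J. Šíma and P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15:693–733, 2003.

[19] H. Sompolinsky and I. Kanter. Temporal association in asymmetric neural networks. *Phys. Rev. Lett.* 57:2861–2864, 1986.

[20] M. van Hecke. Profusion of transition pathways for interacting hysterons. arXiv:2107.06556, 2021.
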